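# Data Heterogeneity Changes the Convergence Exponent of Client-Reshuffled Douglas–Rachford Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

FedCDR combines client reshuffling with Douglas–Rachford splitting. On smooth nonconvex losses it has an $O(1/T)$ stationarity guarantee with no heterogeneity term. We determine how far this guarantee improves when the global objective is convex while the client losses may remain nonconvex. We consider exact proximal steps, constant parameters in the known admissible range, and losses with Lipschitz Hessians. Rates are dimension-free and measured from the initial distance to a minimizer. With $n$ arbitrarily heterogeneous clients, the worst-case expected objective error of the last iterate after $T$ meta-epochs has exponent $p\pm O(1/n)$. Here $p<1$ is an explicit function of the step size, the relaxation coefficient and the number of rounds per meta-epoch. The smallest squared gradient has exponent $1+p\pm O(1/n)$. For identical clients, every objective exponent below one is attained. The loss is small at the recommended parameters, but $p$ comes arbitrarily close to zero within the admissible range. Hence the $O(1/T)$ guarantee cannot be improved by a fixed power of $T$ over that range, even for convex objectives.

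## 1 Introduction

Federated learning (FL) must cope with clients that hold different data and participate only occasionally. Under client reshuffling [Malinovsky et al., 2023], training is divided into meta-epochs, and each meta-epoch visits all clients once in a fresh random order. Zhang, Yu and Huang [2026] combined this schedule with Douglas–Rachford (DR) splitting. Their method, FedCDR, reaches an expected squared gradient of $O(1/T)$ at a random iterate, however different the client losses are. They leave last-iterate guarantees open.

This rate matches gradient descent on nonconvex objectives. On convex objectives, gradient descent automatically does better: its objective error is $O(1/T)$ and its squared gradient is $O(1/T^2)$. If FedCDR fully removed the effect of heterogeneity, it would inherit this improvement whenever the average loss is convex. This leads to our question:

> *How fast does the last iterate of FedCDR converge on a convex global objective, and is that rate still independent of data heterogeneity?*

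We show that heterogeneity enters the exponent of the rate. Our results concern exact proximal steps, constant admissible parameters, and possibly nonconvex client losses with Lipschitz gradients and Hessians.

- **Last-Iterate Guarantee.** We prove a dimension-free rate with an explicit exponent (Theorem 1).
- **Matching Lower Bound.** For large $n$, we construct instances of dimension $O(\log T)$ on which every iterate is this slow, up to $O(1/n)$ in the exponent (Theorem 2).
- **Effect of Heterogeneity.** For step size $\eta$, Hessian dissimilarity $\zeta$ and sufficiently many clients, the exponent drops by $\Theta((\eta\zeta)^4)$. Some admissible parameters make it arbitrarily small (Corollary 3).

## 2 Related Work

**Nonconvex Douglas–Rachford Splitting.** Themelis and Patrinos [2020] analyze nonconvex DR through a decreasing envelope. FedDR [Tran-Dinh et al., 2021] treats independently sampled clients, and Zhang et al. [2026] treat reshuffled clients. These are the closest earlier works, and we use the descent inequality of the last one. Their stationarity bounds do not exploit convexity of the average.

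**Rates under Convexity.** Davis and Yin [2016] and Liu and Hu [2026] give last-iterate bounds for DR with convex terms. Huang et al. [2021] study variance reduction without replacement for convex components. Nonconvex components with a convex average appear in Allen-Zhu and Yuan [2016], and Dai and Yan [2026] study federated methods with a strongly convex average. When the average is merely convex, the usual nonexpansiveness argument for DR is unavailable. We show that the usual $O(1/T)$ objective rate then fails.

**Descent in a Changing Metric.** Descent methods commonly admit $O(1/T)$ bounds in terms of a sublevel-set radius [Beck and Tetruashvili, 2013]. Controlling the distance to a minimizer usually requires restrictions on how the metric changes [Combettes and Vũ, 2013]. Bolte and Pauwels [2022] give smooth convex examples on which several descent methods have nonconvergent iterates. We quantify how much a changing metric slows FedCDR. Our proofs borrow the extremal angle in the inequality of Kantorovich [1948] and the corrector technique of stochastic approximation [Kushner and Yin, 2003]. Our hard objective was suggested by the piecewise linear functions of Nemirovski and Yudin [1983].

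## 3 Preliminaries

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$, starting from $x^0$.

**Assumption 1.** (Convex objective) The function $f$ is convex and has a minimizer $x^*$ with $\|x^0-x^*\|\le\varrho$. We write $f^*=f(x^*)$.

**Assumption 2.** (Smoothness) Each $f_i$ is $L$-smooth and has an $M$-Lipschitz Hessian.

**Assumption 3.** (Hessian dissimilarity) For all $i$ and $x$, $\|\nabla^2f_i(x)-\nabla^2f(x)\|\le\zeta$.

Assumption 3 always holds with $\zeta=2L$, so we take $0\le\zeta\le2L$.

Throughout, $K$ and $c$ are positive constants that depend only on the parameters $\alpha$ and $\eta L$ of Section 4. In Theorem 2 and its proof they may also depend on $\eta\zeta$. Primed constants $K',c'$ may further depend on $n,C,L,M,\varrho$ and fixed auxiliary parameters. No constant depends on the dimension or the horizon. The symbols $O$ and $O'$ follow the same convention.

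## 4 Algorithm

We recall the exact variant of FedCDR. Let $C$ divide $n$ and set $R=n/C$. Client $i$ starts from $x_i=x^0$ and $y_i=x^0+\eta\nabla f_i(x^0)$. The server always holds
$$x=\frac1n\sum_{i=1}^n(2x_i-y_i).$$
Each meta-epoch draws an independent uniform permutation and cuts it into batches $S_0,\dots,S_{R-1}$ of size $C$. In round $r$, every $i\in S_r$ computes
$$y_i\leftarrow y_i+\alpha(x-x_i),\qquad x_i\leftarrow\operatorname{prox}_{\eta f_i}(y_i),$$
and the server refreshes $x$. We write $x^T$ for the server model after $T$ meta-epochs.

We always assume the parameter range of Theorem 3 in Zhang et al. [2026]:
$$0<\alpha<2,\qquad 0<\eta L<1-\alpha/2. \tag{1}$$

## 5 Convergence Analysis

For $\lambda>0$ and $0\le s\le\eta L$, define
$$\Theta(\lambda)=\frac1\lambda-\frac1{(1+\lambda/R)^R-1},\qquad b(s)=\frac{1-s^2}{\alpha}-\Theta\!\left(\alpha\,\frac{1+s^2}{1-s^2}\right),$$
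$$\boxed{\,p(s)=\frac{2\sqrt{b(0)\,b(s)}}{b(0)+b(s)}\,}. \tag{2}$$
Lemma 5 shows that $0<p(s)<1$ for $s>0$.

**Upper bound.**

**Theorem 1.** *Suppose that Assumptions 1–3 and (1) hold. There is a constant $K$ such that, whenever*
$$0<q<\max\{p(\eta L),\,1-K(\eta\zeta)^4\}-K\eta\zeta/n,$$
*we have, for all $T\ge2$,*
$$\mathbb E f(x^T)-f^*\le K'T^{-q},\qquad \mathbb E\|\nabla f(\tilde x)\|^2\le K'T^{-1-q}.$$
*Here $\tilde x$ is uniform on $\{x^t:T/2\le t<T\}$, and $K'$ may depend on $q$.*

**Lower bound.**

**Theorem 2.** *Suppose that (1) holds and $0<\zeta\le L$. There is a constant $K$ such that, for every $n\ge K$ and every $C$ dividing $n$, there are $M,\varrho,c',K'>0$ with the following property. For each $T\ge2$, some instance of dimension at most $K'\log T$ satisfies Assumptions 1–3 and, with probability at least $1/2$,*
$$f(x)-f^*\ge c'\,T^{-p(\eta\zeta)-K/n},\qquad \|\nabla f(x)\|^2\ge c'\,T^{-1-p(\eta\zeta)-K/n}$$
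*for every server iterate $x$ up to and including $x^T$.*

Let $p^*$ be the supremum of those $q\in[0,1]$ for which $\mathbb Ef(x^T)-f^*\le K'T^{-q}$ holds under Assumptions 1–3, for all $M$ and $\varrho$.

**Corollary 3.** *Under (1), the following statements hold.*

1. *If $\zeta\ge L$, then $|p^*-p(\eta L)|\le K/n$.*
2. *If $\zeta=0$, then $p^*=1$. If $0<\zeta\le L$ and $n$ is sufficiently large, then $c(\eta\zeta)^4\le1-p^*\le K(\eta\zeta)^4$.*
3. *If $\alpha<1$ and $\eta L=1-\alpha$, then $p(\eta L)\le4\sqrt\alpha$.*

**Discussion.** The proofs are in Appendices A–C. By Theorem 2 and part 3, for no $\delta>0$ does an $O(T^{-1-\delta})$ squared-gradient bound hold for all $n$ and all parameters in (1). This remains true if the best iterate is selected. Since exact steps are a special case of inexact ones, it also applies to the inexact variant of FedCDR.

Table 1: Values of $p(\eta L)$ computed from (2).

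| $(\alpha,\eta L)$ | $(1,0.25)$ | $(0.5,0.7)$ | $(0.1,0.9)$ | $(0.01,0.99)$ |
|---|---|---|---|---|
| Full participation, $R=1$ | 0.999 | 0.946 | 0.733 | 0.277 |
| Reshuffling, $R\to\infty$ | 0.999 | 0.910 | 0.682 | 0.247 |

The effect is already present in classical consensus DR, where $R=1$ and $p(s)=2\sqrt{1-s^2}/(2-s^2)$.

**Why the exponent changes.** Each client lags behind the server by an amount that depends on its Hessian. The resulting gradient errors do not cancel, even when the Hessians do. Over long periods, FedCDR behaves like the flow $B(x)\dot x=-\eta\nabla f(x)$. In flat directions of $f$, heterogeneity can place the eigenvalues of $B(x)$ anywhere between $b(\eta L)$ and $b(0)$. The velocity can then deviate from $-\nabla f$ by the angle $\arccos p(\eta L)$. By changing the direction of this deviation, an instance can drive the iterates away from $x^*$ while the objective keeps decreasing.

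## 6 Conclusion

For convex objectives whose client losses have Lipschitz gradients and Hessians, we determined the worst-case last-iterate objective exponent of exact FedCDR up to $O(1/n)$. The heterogeneity independence of its nonconvex guarantee does not extend to this setting. Over the admissible parameter range, heterogeneity can remove almost all of the polynomial gain from convexity.

## A Derivation of the Effective Dynamics

Set $h_i=\eta f_i$, $h=\eta f$, $\ell=\eta L$, $z=\eta\zeta$ and $b_0=b(0)$. We write $|\cdot|$ for the Euclidean norm and $\operatorname{avg}$ for the average over clients.

A *state* is a tuple $s=(v_i)$ of client models, with $\|s\|^2=\operatorname{avg}|v_i|^2$. Since $y_i=v_i+\nabla h_i(v_i)$, it determines the server model $w$ and the following quantities:
$$w=\operatorname{avg}(v_i-\nabla h_i(v_i)),\qquad u_i=w-v_i,\qquad D=\operatorname{avg}|u_i|^2,$$
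$$\mathcal D=\operatorname{avg}\big[h_i(v_i)+\langle\nabla h_i(v_i),u_i\rangle+\tfrac12|u_i|^2\big].$$
A superscript $+$ denotes the value after one meta-epoch, and $\Delta$ denotes the change. The server model in round $r$ is $w_{(r)}$.

**Lemma 4.** *For every state and every client order,*
$$cD\le\mathcal D-h(w)\le KD,\qquad \mathcal D^+\le\mathcal D-cD, \tag{3}$$
$$|\nabla h(w)|+\max_r|w_{(r)}-w|+\|\Delta s\|\le K\sqrt D. \tag{4}$$

*Proof.* The first part of (3) follows from smoothness and $\ell<1$. Lemma 16 and inequality (103) of Zhang et al. [2026] give
$$\mathcal D-\mathcal D^+\ge\frac{(1+\ell)(2-\alpha-2\ell)}{2\alpha}\|\Delta s\|^2,\qquad \sqrt D\le(1+\ell)(1+\alpha^{-1})\|\Delta s\|.$$
Their proofs use only smoothness and the state identities. They therefore apply from any state, in any Hilbert space, and without a lower bound on $h$. This proves (3).

We have $\operatorname{avg}\nabla h_i(v_i)=-\operatorname{avg}u_i$, so $|\nabla h(w)|\le(1+\ell)\sqrt D$. The increment sent by client $i$ is a $K$-Lipschitz function of the server model that vanishes at $v_i$. Hence
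$$|w_{(r+1)}-w|\le(1+K/R)|w_{(r)}-w|+\frac Kn\sum_{i\in S_r}|u_i|.$$
Iterating this bound and using $|\Delta v_i|\le K|w_{(r)}-v_i|$ for $i\in S_r$ proves (4). □

**Lemma 5.** *The function $\Theta$ is convex, with $0\le\Theta\le1/2$, $-1/12\le\Theta'\le0$ and $\Theta''\le K$. The function $b$ is positive and decreasing on $[0,\ell]$, and*
$$s^2/(3\alpha)\le b_0-b(s)\le s^2/\alpha.$$

*Proof.* Put $e^t=1+\lambda/R$. Let $J\in\{0,\dots,R-1\}$ have probabilities proportional to $e^{tJ}$. Summing geometric series gives
$$\Theta(\lambda)=\frac{\mathbb E(R-1-J)}R,\qquad \Theta'(\lambda)=-\frac{e^{-t}\operatorname{Var}J}{R^2}, \tag{5}$$
$$\frac{d}{dt}\operatorname{Var}J=-\frac2{t^3}\big[\phi(t/2)-\phi(Rt/2)\big],\qquad \phi(u)=\frac{u^3\cosh u}{\sinh^3u}.$$
The inequality $\phi'(u)<0$ is equivalent to $3\sinh v<v(2+\cosh v)$ with $v=2u$, which follows by comparing power series. Thus $\operatorname{Var}J$ decreases from $(R^2-1)/12$. This proves the convexity of $\Theta$ and the bounds on $\Theta$ and $\Theta'$. The bound on $\Theta''$ follows from $|\mathbb E(J-\mathbb EJ)^3|\le R^3$.

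By (1), $1-s>\alpha/2$. Therefore $b(s)\ge(1-\ell^2)/\alpha-1/2>0$ and
$$-\frac{2s}\alpha\le b'(s)\le-\frac{2s}\alpha+\frac{\alpha s}{3(1-s^2)^2}\le-\frac{2s}{3\alpha}.\qquad\square$$

At a point $x$, let $H_i=\nabla^2h_i(x)$ and define
$$H=\operatorname{avg}H_i\succeq0,\quad \Sigma=\operatorname{avg}H_i^2,\quad P_i=(I-H_i)(I+H_i)^{-1},\quad P=\operatorname{avg}P_i,$$
$$B(x)=\frac{I-\Sigma}\alpha-\Theta(\alpha P). \tag{6}$$
By (5), $\Theta(\alpha P)$ is a ratio of two weighted averages of the matrices $(I+\alpha P/R)^j$, $j<R$, with denominator at least $I$. It is therefore a $K$-Lipschitz function of $P$ in operator norm.

**Lemma 6.** *We have $cI\preceq B\preceq b_0I$ and*
$$B\succeq\max\{b(\ell),\,b_0-Kz^2\}\,I-KH.$$

*Proof.* The bound $B\succeq cI$ follows from $\Sigma\preceq\ell^2I$ and $\Theta\le1/2$. Next,
$$P-I=N_1-2H,\qquad 0\preceq N_1:=2\operatorname{avg}H_i^2(I+H_i)^{-1}\preceq4\Sigma/\alpha.$$
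Bounding $\Theta$ below by its tangent at $\alpha$ gives $B\preceq b_0I-\Sigma/\alpha+\Sigma/3\preceq b_0I$.

Taylor's upper bound and $(P-I)^2\preceq2N_1^2+8H^2$ give $\Theta(\alpha P)\preceq\Theta(\alpha)I+K(\Sigma+H)$. Since $\Sigma\preceq z^2I+H^2$, we obtain $B\succeq(b_0-Kz^2)I-KH$.

Finally, set $\rho=(1+\ell^2)/(1-\ell^2)$. Direct calculation gives
$$\rho I-P=\frac{2H}{1-\ell^2}+N_2,\qquad N_2=\frac{2\operatorname{avg}(\ell^2I-H_i^2)(I+H_i)^{-1}}{1-\ell^2},$$
where $0\preceq N_2\preceq8(\ell^2I-\Sigma)/\alpha^2$. Hence $P\preceq\rho I$ and $\Theta(\alpha P)\preceq\Theta(\alpha\rho)I+\frac\alpha{12}(\rho I-P)$. Substitution in (6) yields $B\succeq b(\ell)I+(\ell^2I-\Sigma)/(3\alpha)-KH$. □

**Lemma 7.** *Suppose that the losses are quadratic. From any state, let $V=\mathbb E\Delta w$ and $U=\alpha^{-1}\operatorname{avg}(I-H_i^2)u_i$. Then*
$$BV=-\nabla h(w)-H\Theta(\alpha P)V+\mathbb E\Delta U+O(z\sqrt D/n). \tag{7}$$

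*Proof.* Swapping clients $i$ and $j$ replaces one increment in each of at most two rounds. The recursion in Lemma 4 shows that every $w_{(r)}$ changes by at most $K(|u_i|+|u_j|+\sqrt D)/n$.

Swapping $i$ with a uniform member $j$ of $S_r$ produces the law conditioned on $i\in S_r$, and $j$ is uniform on $[n]$. Thus the vectors $\varepsilon_{i,r}=\mathbb E[w_{(r)}\mid i\in S_r]-\mathbb Ew_{(r)}$ satisfy
$$\operatorname{avg}\varepsilon_{i,r}=0,\qquad \operatorname{avg}|\varepsilon_{i,r}|^2\le KD/n^2. \tag{8}$$
The server update is $w_{(r+1)}=w_{(r)}+\frac\alpha n\sum_{i\in S_r}P_i(w_{(r)}-v_i)$. Using (8) and $\|P_i-P\|\le Kz$, we obtain
$$\mathbb Ew_{(r)}-w=\frac\alpha R\sum_{j<r}(I+\alpha P/R)^j\operatorname{avg}(P_iu_i)+O(z\sqrt D/n).$$
By (5), the mean of this expression over $0\le r<R$ is $\Theta(\alpha P)V+O(z\sqrt D/n)$. The client update therefore gives
$$\alpha^{-1}(I+H_i)(V-\mathbb E\Delta u_i)=u_i+\Theta(\alpha P)V+\frac1R\sum_{r<R}\varepsilon_{i,r}+O(z\sqrt D/n).$$
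Multiply by $I-H_i$ and average. Then (8) and the identity $\operatorname{avg}(I-H_i)u_i=-\nabla h(w)$ give (7). □

**Frozen runs.** Fix a meta-epoch $t$ and an integer $m$. Replace each $h_i$ by its quadratic Taylor polynomial $\tilde h_i$ at $w_t$. Run FedCDR for $m$ meta-epochs from the same client models, with the same permutations. We call this the *frozen run*.

By (4), all points of the true run are within $O'(\sqrt{D_t})$ of $w_t$, where the two gradients differ by $O'(D_t)$. All update maps are Lipschitz. So, whenever $D_t\le K'$:

- the iterates of the two runs differ by $O'(D_t)$;
- their values of $D$, and their objective changes, differ by $O'(D_t^{3/2})$.

## B Proofs of the Upper Bound

Translate so that $x^*=0$ and $h(0)=0$. Write $F_t=\mathcal D_t$ and $r_t=(1+|w_t|^2)^{1/2}$. Let $\mathbb E_t$ denote expectation given the history at the start of meta-epoch $t$. By (3), $F_t$ is nonincreasing. While it is positive, (3), (4) and convexity give
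$$\sum_tD_t\le K',\qquad \sum_{t<T}\frac{D_t}{F_t}\le K\log\frac{F_0}{F_T},\qquad F_t\le K'r_t\sqrt{D_t}. \tag{9}$$

Fix $b_-\in[b(\ell),b_0)$ such that $B\succeq b_-I-K_0H$ everywhere, where $K_0$ is the constant of Lemma 6. Set
$$\bar b=\frac{b_0+b_-}2,\qquad \delta=\frac{b_0-b_-}2,\qquad p_-=\frac{\sqrt{\bar b^2-\delta^2}}{\bar b},\qquad \vartheta=\frac12\Big(\frac1{p_-}-1\Big).$$
We will show that $r_tF_t^{\vartheta}$ is almost nonincreasing.

Consider a frozen run, with states $s_k$ and server models $\tilde w_k$. Let $\bar s_k=\mathbb E_ts_k$, and let $\bar w_k,\bar U_k,\bar D_k$ be the quantities of the state $\bar s_k$. Put $V_k=\bar w_{k+1}-\bar w_k$ and
$$\epsilon_k=|HV_k|+|\bar U_{k+1}-\bar U_k|.$$
By (4), both $|V_k|$ and $\epsilon_k$ are at most $K\bar D_k^{1/2}$.

**Lemma 8.** *We have*
$$\sum_k\epsilon_k^2\le K\bar D_0,\qquad \mathbb E_t\tilde h(\tilde w_m)\le\tilde h(\bar w_m)+K\sum_{k<m}\frac{\bar D_k}{\log(m+1-k)}.$$

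*Proof.* A frozen meta-epoch is an affine map. Its linear part $A_\pi$ is a meta-epoch for the losses $\langle v,H_iv\rangle/2$. Denote the quantities of that instance by $D^\circ$ and $\mathcal D^\circ$. Since $H\succeq0$, (3) shows that $\mathcal D^\circ$ is a positive semidefinite quadratic form.

The increments $\iota_k=\bar s_{k+1}-\bar s_k$ satisfy $\iota_{k+1}=\mathbb E A_\pi\iota_k$. Jensen's inequality and (3) give $\mathcal D^\circ(\iota_{k+1})\le\mathcal D^\circ(\iota_k)-cD^\circ(\iota_k)$. Moreover, $\epsilon_k^2\le KD^\circ(\iota_k)$ and $\mathcal D^\circ(\iota_0)\le K\bar D_0$. This proves the first claim.

Now run the linear system from a state of norm one, with any permutations. By (3) and (4), its state after $j$ steps has norm at most $K\sqrt{j+1}$. Hence $\mathcal D_j^\circ\le K\sqrt{(j+1)D_j^\circ}$, and
$$\mathcal D_j^\circ-\mathcal D_{j+1}^\circ\ge c(\mathcal D_j^\circ)^2/(j+1).$$
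It follows that $\mathcal D_j^\circ\le K/\log(j+2)$.

Finally, write
$$s_m-\bar s_m=\sum_{k<m}A_{\pi_{m-1}}\cdots A_{\pi_{k+1}}N_k,$$
where $N_k$ is the centered outcome of one meta-epoch started at $\bar s_k$. It depends only on $\pi_k$, has mean zero, and has norm at most $K\bar D_k^{1/2}$. The summands are therefore orthogonal in expectation for $\mathcal D^\circ$. The second claim follows from $\mathbb E_t\tilde h(\tilde w_m)-\tilde h(\bar w_m)\le\mathbb E_t\mathcal D^\circ(s_m-\bar s_m)$. □

**Lemma 9.** *There are deterministic weights $\lambda_0,\dots,\lambda_m\ge0$, independent of $t$ and of the instance, with $\frac1m\sum_k\lambda_k\le Kz/n+o(1)$ as $m\to\infty$, such that*
$$\mathbb E_t\Big[\frac{F_t}{r_t^2}\langle w_t,w_{t+m}-w_t\rangle+\vartheta\big(h(w_{t+m})-h(w_t)\big)-\sum_k\lambda_kD_{t+k}\Big]\le K'\big(D_t^{3/2}+F_tD_t\big).$$

*Proof.* Let $N=\delta I+K_0H$, so that $-N\preceq B-\bar bI\preceq N$. The vector $a_k=N^{-1}(B-\bar bI)V_k$ satisfies $\langle a_k,Na_k\rangle\le\langle V_k,NV_k\rangle$. Hence $\delta|a_k|\le\delta|V_k|+K_0|HV_k|/2$. Define
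$$x_k'=\bar w_k+\Theta(\alpha P)V_k+K_0a_k,\qquad g_k=\nabla\tilde h(x_k').$$
Since $BV_k=\bar bV_k+\delta a_k+K_0Ha_k$, Lemma 7 at $\bar s_k$ gives
$$|g_k+\bar bV_k|\le\delta|V_k|+K\epsilon_k+Kz\bar D_k^{1/2}/n.$$
Square this inequality and use $|g_k|^2+(\bar b^2-\delta^2)|V_k|^2\ge2\bar bp_-|g_k||V_k|$. With $E_k=\epsilon_k\bar D_k^{1/2}+z\bar D_k/n$, we obtain
$$p_-|g_k||V_k|\le-\langle g_k,V_k\rangle+KE_k. \tag{10}$$

We have $|x_k'-w_t|\le K'\sqrt{D_t}$. Convexity gives $\langle\nabla h(x_k'),x_k'\rangle\ge h(x_k')$, and hence $\langle g_k,w_t\rangle\ge F_t-K'r_tD_t$. Also, all vectors satisfy
$$\langle g,w\rangle\langle V,w\rangle\le\tfrac12|w|^2\big(|g||V|+\langle g,V\rangle\big).$$
Together these imply
$$\frac{F_t}{r_t^2}\langle w_t,V_k\rangle\le\tfrac12\big(|g_k||V_k|+\langle g_k,V_k\rangle\big)+K'D_t^{3/2}$$
when $\langle w_t,V_k\rangle>0$, and this bound is trivial otherwise. By (10),
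$$\frac{F_t}{r_t^2}\langle w_t,V_k\rangle+\vartheta\langle g_k,V_k\rangle\le KE_k+K'D_t^{3/2}. \tag{11}$$

Because $\tilde h$ is quadratic,
$$\tilde h(\bar w_{k+1})-\tilde h(\bar w_k)\le\langle g_k,V_k\rangle+K_\delta\,\epsilon_k\bar D_k^{1/2},$$
where $K_\delta$ may depend on $\delta$ but not on $m$. Sum (11) over $k<m$ and apply Lemma 8, together with
$$\sum_{k<m}\epsilon_k\bar D_k^{1/2}\le K\sqrt m\,\bar D_0+m^{-1/2}\sum_{k<m}\bar D_k.$$
The resulting coefficients of the $\bar D_k$ sum to $Kzm/n+o(m)$. By Jensen's inequality and the frozen-run comparison, $\bar D_k\le\mathbb E_tD_{t+k}+K'D_t^{3/2}$. Replacing the remaining frozen quantities by the true ones costs $K'(D_t^{3/2}+F_tD_t)$. □

*Proof of Theorem 1.* If $F_t$ reaches zero, it stays zero. We therefore consider only times at which it is positive, and put $\Psi_t=\log r_t+\vartheta\log F_t$.

By (4), there is $\Lambda=K'$ with $|w_{t+m}-w_t|\le\Lambda\sqrt{D_t}$. Call $t$ *slow* if $\sqrt{D_t}\le\Lambda F_t$. If $t$ is not slow, then
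$$\Psi_{t+m}-\Psi_t\le\Lambda\sqrt{D_t}\le D_t/F_t.$$
If $t$ is slow, let $Y_t$ be the bracket in Lemma 9 divided by $F_t$. Then $|Y_t|\le K'\sqrt{D_t}$ and $\mathbb E_tY_t\le K'D_t$. The inequality $\log x\le x-1$ and (3) give
$$\Psi_{t+m}-\Psi_t\le Y_t+K'D_t+\frac{KD_{t+m}+\sum_k\lambda_kD_{t+k}}{F_t}.$$

Let $Z\ge0$ be the supremum of the partial sums of $Y_t-\mathbb E_tY_t$ over slow times. Each residue class modulo $m$ contributes a martingale. Its increments have predictable bounds whose squares sum to at most $K'$, by (9). The maximal Azuma–Hoeffding inequality gives $\mathbb Ee^{2Z}\le K'$.

Sum the two bounds on $\Psi_{t+m}-\Psi_t$ over $t<T-m$ and divide by $m$. Using (9) and the monotonicity of $F_t$, we obtain
$$r_T\le K'e^{Z}F_T^{-\vartheta-\varepsilon},\qquad \varepsilon=Kz/n+o_{m\to\infty}(1).$$
Then (3) and (9) imply $F_t-F_{t+1}\ge c'e^{-2Z}F_t^{2+2\vartheta+2\varepsilon}$. Since $1+2\vartheta=1/p_-$,
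$$F_T\le K'\big(e^{2Z}/T\big)^{q_m},\qquad q_m=\frac1{1/p_-+2\varepsilon}\ge p_--2\varepsilon.$$

By Lemma 6 we may take $b_-=\max\{b(\ell),b_0-Kz^2\}$ if $z>0$, which gives $p_-\ge\max\{p(\ell),1-Kz^4\}$. If $z=0$, we may take $p_-$ arbitrarily close to one. Choosing $m$ large proves $\mathbb EF_T\le K'T^{-q}$.

The objective bound follows from $h(w_T)\le F_T$. The gradient bound follows from $\sum_{t\ge T/2}|\nabla h(w_t)|^2\le KF_{\lceil T/2\rceil}$. □

## C Proofs of the Lower Bound

We first build one instance on the Hilbert space of square-summable sequences. Its basis is $e_0,e_1,\dots$, and $x[k]$ denotes a coordinate. Throughout, $n\ge K$.

**Lemma 10.** *Suppose that $h\ge0$ and $\|\nabla^2h\|\le1/n$. Start from any state with potential $\mathcal D=F$. With probability at least $1-K'F$, all $t_1<t_2$ satisfy*
$$\Big|w_{t_2}-w_{t_1}+\sum_{t_1\le t<t_2}B(w_t)^{-1}\nabla h(w_t)\Big|\le1+\frac Kn\sum_{t_1\le t<t_2}\sqrt{D_t}. \tag{12}$$

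*Proof.* We may assume $F\le1/K'$. Let $X_t=w_t-B(w_t)^{-1}U_t$, where $U_t$ uses the Hessians at $w_t$. Both $|X_t-w_t|$ and $|\Delta X_t|$ are at most $K\sqrt{D_t}$. Lemma 7, the frozen-run comparison and the Lipschitz continuity of the Hessians give
$$\mathbb E_t\Delta X_t=-B(w_t)^{-1}\nabla h(w_t)+O(\sqrt{D_t}/n)+O'(D_t).$$
By (3), $\sum_tD_t\le KF$. Doob's inequality bounds the martingale part of $X_t$ by $1/4$ at all times, except with probability $KF$. The endpoint corrections and the $O'(D_t)$ terms total at most $K\sqrt F+O'(F)\le1/2$. □

### C.1 Construction

**Directions.** Put $p=p(z)$ and
$$\beta=\arccos p,\qquad \kappa=\tan^2\frac\beta2=\frac{1-p}{1+p},\qquad \gamma=\frac{\pi-\beta}2,$$
$$\omega=e^{-1/n},\qquad \nu^2=\frac{\sin^2\gamma}{1-\omega^2\cos^2\gamma}.$$
Since $0<\cos^2\gamma<1/2$, we have $\omega<\nu<1$. Let $\Pi_j$ be the plane spanned by $\sum_{k\ge j}\omega^ke_k$ and $\sum_{k\ge j}\nu^ke_k$. Define unit vectors with nonnegative coordinates by
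$$\mathbf a_j=\sqrt{1-\omega^2}\sum_{k\ge j}\omega^{k-j}e_k,\qquad \mathbf y_j\propto\sum_{k\ge j}\big(\nu^{k-j+1}-\omega^{k-j+1}\big)e_k.$$
The vectors $\mathbf y_j$ and $\mathbf y_{j+1}$ lie in $\Pi_j$, on the same side of $\mathbf a_j$. Summing geometric series gives
$$\langle\mathbf y_j,\mathbf a_j\rangle=\sqrt{\frac{1-\nu^2}{1-\omega^2\nu^2}}=\cos\gamma,\qquad \langle\mathbf y_{j+1},\mathbf a_j\rangle=\omega\cos\gamma.$$
The second angle is therefore $\gamma+\tan(\beta/2)/n+O(n^{-2})$.

Choose a unit vector $\xi_j\in\Pi_j$ with $\langle\xi_j,\mathbf a_j\rangle^2=b(z)/(b_0+b(z))$, and set
$$\mathbf d_j=-\big[b_0(I-\xi_j\xi_j^\top)+b(z)\xi_j\xi_j^\top\big]^{-1}\mathbf a_j.$$
Then $|\mathbf d_j|^2=1/(b_0b(z))$ and $\langle\mathbf d_j,-\mathbf a_j\rangle=2/(b_0+b(z))$. So $\mathbf d_j$ makes angle $\beta$ with $-\mathbf a_j$. Reflecting $\xi_j$ if necessary, we place $\mathbf d_j$ on the same side as $\mathbf y_j$. The sine rule gives
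$$\mathbf y_j=\Big(1-\frac\kappa n+O(n^{-2})\Big)\mathbf y_{j+1}+\Big(\frac{\tan(\beta/2)}{n\cos(\beta/2)}+O(n^{-2})\Big)\mathbf a_j, \tag{13}$$
$$\mathbf d_j/|\mathbf d_j|=\big(2\sin(\beta/2)+O(1/n)\big)\mathbf y_{j+1}-\big(1+O(1/n)\big)\mathbf a_j. \tag{14}$$
The basis $(\mathbf y_{j+1},\mathbf a_j)$ of $\Pi_j$ has bounded condition number. Also, $\mathbf y_{j+1}[j]=0$ and $\mathbf a_j[j]\asymp n^{-1/2}$.

**Global objective.** Fix a smooth convex function $\sigma$ with $\sigma=0$ on $(-\infty,0]$ and $\sigma'=1$ on $[1,\infty)$. For a small $\varepsilon_0>0$, let
$$h(x)=\varepsilon_0\sqrt{1-\omega^2}\sum_{k\ge0}\omega^{3k/2}\,\sigma\big(1+\omega^{-k/2}x[k]\big).$$
This function is convex and nonnegative, and it vanishes at $x^*=-\sum_k\omega^{k/2}e_k$. Its second and third derivatives are $O(\varepsilon_0)$.

The *$j$-tail* of a vector is its restriction to the coordinates $k\ge j$. If the $j$-tail of $x$ is nonnegative, then the $j$-tail of $\nabla h(x)$ is $\mu_j\mathbf a_j$, where $\mu_j=\varepsilon_0\omega^j$.

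**Client losses.** Define the cutoffs
$$G_j(x)=\sigma'(x[j]-6)\Big[1-\sigma'\Big(\sum_{k<j}(x[k]-3)_+^4\Big)\Big].$$
Their supports are at mutual distance at least two, and their first three derivatives are uniformly bounded. We have $G_j(x)=1$ if $x[j]\ge7$ and $x[k]\le3$ for all $k<j$.

Let $\chi$ be a smooth $2$-periodic function with $|\chi''|\le1$, and with $|\chi''|=1$ except within $1/(4n)$ of the integers. It is obtained by integrating a mollified square wave twice. For $1\le i\le\lfloor n/2\rfloor$ and a small $\tau>0$, set
$$h_{2i-1}=h+\psi_i,\qquad h_{2i}=h-\psi_i,$$
$$\psi_i(x)=\Big(z-\frac1n\Big)\tau^2\sum_jG_j(x)\,\chi\Big(\frac{\langle\xi_j,x\rangle}\tau+\frac in\Big).$$
If $n$ is odd, set $h_n=h$. The average loss is $h$. The starting point is $x^0=n^3\mathbf y_0$.

On the support of $G_j$, we have $\nabla^2\psi_i=(z-1/n)G_j\chi''\,\xi_j\xi_j^\top+O(\tau)$. Choose $\tau$, and then $\varepsilon_0$, so that this remainder and $\nabla^2h$ both have norm at most $1/(2n)$. Then $f_i=h_i/\eta$ satisfies Assumptions 1–3, with $M$ and $\varrho$ independent of $\varepsilon_0$.

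At any point, at most one pair of clients has $|\chi''|\ne1$. Hence (6) gives
$$B(x)=b_0(I-\xi_j\xi_j^\top)+b(zG_j(x))\,\xi_j\xi_j^\top+O(1/n) \tag{15}$$
wherever all cutoffs other than $G_j$ vanish.

### C.2 The Trajectory

Let $t_0=0$, and let $t_{j+1}$ be the first time after $t_j$ at which $w_t[j]\le2$. *Phase $j$* consists of the meta-epochs $t_j\le t<t_{j+1}$.

**Lemma 11.** *For sufficiently small $\varepsilon_0$, the following holds with probability at least $1/2$. There are numbers $\rho_j$, with $\rho_0=n^3$, such that*
$$\rho_{j+1}/\rho_j=1+\kappa/n+O(n^{-2}),\qquad t_{j+1}-t_j\asymp\rho_j/(n\mu_j). \tag{16}$$
*During phase $j$, the $j$-tails of all server and client models are nonnegative, lie in $\operatorname{span}(e_j)+\Pi_{j+1}$, and equal $\rho_j(\mathbf y_j+O(1/n))$.*

*Proof.* By (3), $D_t\le K'\varepsilon_0$. We may therefore assume that all server and client models in meta-epoch $t$ are within $1/100$ of $w_t$. We prove by induction that the following hold at time $t_j$.

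1. The coordinates $k<j$ of $w$ are at most $5/2$.
2. All $j$-tails lie in $\Pi_j$, and the $j$-tail of $w$ is $\rho_j\mathbf y_j+O(\sqrt n)$, with $\rho_j\ge n^3$.
3. The quantity $Q=\mathcal D-h(w)$ of the tail instance, defined below, is at most $K_1\mu_j^2$.

These statements hold for $j=0$. Within a phase we argue one meta-epoch at a time, so the estimates up to time $t$ justify the next step.

*Decoupling.* While the coordinates $k<j$ are below $3$, each loss is a sum of scalar functions of those coordinates and a function of the $j$-tail. We call the latter functions the *tail instance*. FedCDR acts separately on these parts.

The initial potential of the tail instance is at most $K\mu_j\rho_j$. By Lemma 10, it obeys (12) except with conditional probability $K'\mu_j\rho_j$. Assume from now on that it does.

*Residuals.* While the tail is nonnegative, its gradient has norm $\mu_j$. By (3), (4) and convexity, the tail instance satisfies
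$$Q^+\le Q-cD+K\mu_j\sqrt D\le(1-c)Q+K\mu_j^2.$$
For large $K_1$ and $n$, the bound $Q\le K_1\mu_j^2$ thus implies $Q^+\le K_1\mu_{j+1}^2$. In particular, $\sqrt D\le K\mu_j$ throughout the phase. At the end of the phase, coordinate $j$ decouples and $Q$ splits into two nonnegative parts. This preserves statement 3.

A coordinate $k$ decouples with $w[k]\le2$, and its scalar potential cannot increase afterwards. Its loss has slope $\mu_k\sqrt{1-\omega^2}$ on $[0,\infty)$. Hence
$$w_t[k]\le2+K_1\mu_k/\sqrt{1-\omega^2}\le5/2$$
at all later times. This preserves statement 1 and the decoupling.

*Main stage.* Consider the meta-epochs before $w_t[j]$ first falls to $8$ or below. Here $G_j=1$ near all models, so the client gradients at nonnegative tails lie in $\Pi_j$.

The updates therefore preserve $\Pi_j$. To check this for an implicit proximal step, solve that step with the tail of $h$ replaced by its affine extension. The solution lies in $\Pi_j$ and is close to $w_t$. It is nonnegative by the next paragraph, so uniqueness makes it the true proximal point.

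By (12) and (15), the tail has moved by
$$\mu_j(t-t_j)\big(\mathbf d_j+O(1/n)\big)+O(1).$$
Expand it in the basis $(\mathbf y_{j+1},\mathbf a_j)$. By (13) and (14), the first coefficient stays above $\rho_j/2$. The second equals $w_t[j]/\sqrt{1-\omega^2}$. Both coefficients are thus positive for every point of $\Pi_j$ near the tail, which proves nonnegativity.

The second coefficient decreases until it is $O(\sqrt n)$. This happens when
$$\mu_j(t-t_j)|\mathbf d_j|=\rho_j\Big(\frac{\tan(\beta/2)}{n\cos(\beta/2)}+O(n^{-2})\Big),$$
where $\rho_j\ge n^3$ absorbs the additive errors. Define $\rho_{j+1}$ as the first coefficient at that time. Equations (13) and (14) give
$$\rho_{j+1}=\rho_j\Big(1-\frac\kappa n+\frac{2\kappa}n+O(n^{-2})\Big).$$
The tail is now $\rho_{j+1}\mathbf y_{j+1}+O(\sqrt n)$, with a constant independent of the one in statement 2.

*Transition.* By (13) and $\rho_{j+1}\ge n^3$, every vector of $\Pi_{j+1}$ of the form $\rho_{j+1}\mathbf y_{j+1}+O(\sqrt n)$ is nonnegative, and its coordinate $j+1$ exceeds $9$.

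While the $(j+1)$-tails have this form, only $G_j$ and $G_{j+1}$ can be nonzero, and both vary only with $x[j]$. The updates then preserve $\operatorname{span}(e_j)+\Pi_{j+1}$, by the same proximal argument.

By (15), up to $O(1/n)$, the vector $-B^{-1}\mathbf a_j$ has one of two forms:

- a convex combination of $\mathbf d_j$ and $-\mathbf a_j/b_0$;
- the vector $-\mathbf a_j/b_0$ plus a bounded multiple of $\xi_{j+1}$.

In both cases its coordinate $j$ is at most $-c/\sqrt n$. By (12), the phase ends within $K\sqrt n/\mu_j$ further meta-epochs, and the tail moves by only $O(\sqrt n)$. So the assumed form persists. This proves statement 2 for $j+1$, as well as (16).

Finally, $\kappa<1$, so $\mu_j\rho_j$ decreases geometrically. The failure probabilities sum to at most $K'\varepsilon_0\le1/2$. □

*Proof of Theorem 2.* Work on the event of Lemma 11. Let $x$ be a server iterate in phase $j$, reached by time $T$. By (16),
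$$T\ge c'\exp\big(j(1+\kappa-K/n)/n\big).$$
Nonnegativity of the tail gives
$$h(x)\ge\mu_j\langle\mathbf a_j,x\rangle\ge c\mu_j\rho_j\ge c'\exp\big(-j(1-\kappa+K/n)/n\big),$$
$$|\nabla h(x)|^2\ge\mu_j^2=\varepsilon_0^2e^{-2j/n}.$$
Since $(1-\kappa)/(1+\kappa)=p$ and $2/(1+\kappa)=1+p$, both lower bounds follow.

Only phases $j\le J=\lceil K'\log T\rceil$ occur by time $T$. On our event, all iterates and client gradients up to that time lie in
$$\operatorname{span}(e_0,\dots,e_J,x^*)+\Pi_0.$$
Restrict the losses to this subspace. This preserves Assumptions 1–3 and, on the event, the trajectory. The dimension is at most $J+4$. □

*Proof of Corollary 3.* Part 1 combines Theorem 1 with Theorem 2 at $\zeta=L$. Bounded values of $n$ are covered by enlarging $K$. Part 2 follows from the two theorems, because Lemma 5 gives
$$1-p(z)\asymp\Big(\frac{b_0-b(z)}{b_0+b(z)}\Big)^2\asymp z^4.$$
For part 3, $b(1-\alpha)\le2$ and $b_0\ge1/(2\alpha)$. Hence $p(1-\alpha)\le2\sqrt{b(1-\alpha)/b_0}\le4\sqrt\alpha$. □

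## D Limitations

The upper bound requires Lipschitz Hessians and exact proximal steps. Both bounds concern constant parameters, and their exponents differ by $O(1/n)$. For $0<\zeta<L$, we determine only the order of the loss in the exponent. The hard instances have nonconvex client losses, and the constants are large, so the results describe asymptotic worst cases. We do not address last-iterate guarantees for a nonconvex global objective.
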